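\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\uf}{\underline{f}}
\newcommand{\of}{\bar{f}}

\title{An Elementary Proof of the Coverage Bound for\\
Rolling-Origin Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the four-term coverage bound of \citet{Halk}
for rolling-origin conformal prediction under local stationarity and
$\alpha$-mixing. The original argument linearises the empirical
quantile by a Bahadur representation, which rests on bracketing and on
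a Bernstein inequality for mixing sequences. We bound the rank of the
test score directly, using Chebyshev's inequality and the definition
of the mixing coefficients. The proof also accounts for the dependence
between the test score and the calibration window, which the original
leaves untreated. For large windows it gives a smaller bound: the
Bahadur term and the density ratio disappear, and the coefficient of
the estimation radius is halved.
\end{abstract}

\section{Introduction}

Conformal prediction \citep{Vovk} turns a point forecast into an
interval by ranking the next forecast error among earlier ones. For
exchangeable errors without ties this rank is uniform. In a time
series the errors are dependent and their distribution drifts, so one
calibrates on the latest $m$ of them and asks how far coverage can
move from its nominal level. The main theorem of
\citet[Theorem~2]{Halk} answers this with a sum of four terms. Its
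proof relies on a Bahadur representation with a remainder bounded in
mean. That representation in turn uses a stationary approximation, a
bracketing maximal inequality, the Bernstein inequality of
\citet{MPR}, and a large-deviation bound for the quantile.

We show that none of these is needed. Once the scores are mapped to
uniform variables, drift and estimation error amount to a shift of the
test score. We then cut the range of the test score into slices. On
each slice we discard a number of recent calibration scores
proportional to the distance of the slice from the target level. The
definition of mixing separates the test score from the scores that
remain, and the resulting errors are summable over the slices.

This also supplies a missing step. The original proof applies the
marginal density bound of the test score to intervals whose endpoints
depend on the calibration scores. That is valid for an independent
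test score, but it can fail under mixing
(Appendix~\ref{app:examples}).

\paragraph{Relation to existing work.}
Discarding the scores next to the test point is a known device.
\citet{Oliveira} and \citet{BP} use it for stationary $\beta$-mixing
series, and the deletion argument of \citet{BP} is the closest
antecedent of ours. Their rate is faster, but it uses joint
stationarity and total-variation bounds, and neither is available
here. Under strong mixing, \citet{CWZ} prove approximate validity, and
\citet{XuXie} obtain an error of order $m^{-1/3}$ up to logarithms.
For stationary series with summable functional dependence,
\citet{Zhai} obtain $m^{-1/3}$, and $m^{-1/2}$ under density
conditions that include a bound on the conditional density of the test
score. Comparing the empirical distribution function at two nearby
points by Chebyshev's inequality is the idea of \citet{Ghosh}. What we
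add is the slice-dependent deletion length, which gives the order
$m^{-1/2}$ under $\alpha$-mixing without a conditional density. We
know of no other proof of the four-term bound.

Section~\ref{sec:setup} fixes notation, Section~\ref{sec:main}
contains the proof, and Section~\ref{sec:conclusion} concludes. That
proof does not use the appendices. Appendix~\ref{app:uniform} shows
that the one unspecified constant in the bound can be chosen
independently of the mixing coefficients.
Appendix~\ref{app:examples} gives two examples concerning the original
argument.

\section{Rolling-origin conformal prediction}
\label{sec:setup}

\subsection{The base method}

Fix an origin $T$, a horizon $h$, a window length $m$ and a coverage
level $p=1-\alpha\in(0,1)$. Given forecasts $\hat Y_{t+h|t}$ of a
series $(Y_t)$, number the scores backwards from the origin:
\[
  \hat Z_j:=|Y_{T-j+h}-\hat Y_{T-j+h|T-j}|,\qquad 0\le j\le m .
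\]
Let $\hat q$ be the $\lceil pm\rceil$-th smallest of
$\hat Z_1,\dots,\hat Z_m$. The interval $\hat Y_{T+h|T}\pm\hat q$
contains $Y_{T+h}$ exactly when $\hat Z_0\le\hat q$, so its coverage
error is
\[
  \Delta:=|\Prob(\hat Z_0\le\hat q)-p| .
\]

\subsection{Oracle scores}

Let $Z_j$ be the corresponding scores of an oracle predictor, and let
$F_j$ be the distribution function of $Z_j$. Write $q$ for the
$\lceil pm\rceil$-th smallest of $Z_1,\dots,Z_m$, and $q^\circ$ for
the $p$-quantile of $m^{-1}\sum_{j=1}^mF_j$.

\section{Main results}
\label{sec:main}

\subsection{Assumptions}

We work under the four assumptions of \citet{Halk}. The first two
limit the drift and the dependence of the oracle scores.

\begin{assumption}[Local stationarity]\label{ass:ls}
For some $L<\infty$ and $\beta>0$, we have
$\sup_x|F_i(x)-F_j(x)|\le L(|i-j|/T)^\beta$ whenever $0\le i,j\le m$.
\end{assumption}

\begin{assumption}[Weak dependence]\label{ass:mix}
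The oracle scores have strong mixing coefficients $\alpha_h(k)$. Thus
$\alpha_h$ is nonincreasing, and
\begin{equation}\label{eq:mix}
  |\Prob(E\cap E')-\Prob(E)\Prob(E')|\le\alpha_h(k)
\end{equation}
whenever $E$ is determined by $(Z_i)_{i\le j}$ and $E'$ by
$(Z_i)_{i\ge j+k}$.
\end{assumption}

Put
\[
  A(m):=\sum_{k=1}^{m-1}\Bigl(1-\frac km\Bigr)\alpha_h(k),\qquad
  A(\infty):=\sum_{k\ge1}\alpha_h(k),\qquad
  \sigma:=\Bigl(\frac1{4m}+\frac{8A(m)}m\Bigr)^{1/2}.
\]
The other two assumptions serve only to pass from the estimated scores
to the oracle scores.

\begin{assumption}[Quantile regularity]\label{ass:dens}
On an open interval $I$ containing the relevant quantiles, each $F_j$
has a density with values in $[\uf,\of]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}[Forecast-estimation error]\label{ass:est}
With probability at least $1-\eta_T$, we have $|\hat Z_j-Z_j|\le r_T$
for all $0\le j\le m$.
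\end{assumption}

\citet{Halk} does not list the relevant quantiles, but applies the
density bound on $[q-2r_T,q+2r_T]$. We accordingly take $I$ to contain
this interval. Remark~\ref{rem:local} treats the case where $I$ is
only a neighbourhood of $q^\circ$.

\subsection{The rank inequality}

Call a sequence $V_0,\dots,V_m$ \emph{admissible} if each $V_j$ is
uniform on $[0,1]$ and \eqref{eq:mix} holds with $V$ in place of $Z$.
Joint stationarity is not required. Let
\[
  G(u):=\frac1m\sum_{j=1}^m\Ind{V_j\le u},\qquad
  \varepsilon_m:=\sup\bigl\{\Prob(G(V_0)\le p)-p\bigr\},
\]
where the supremum is over all admissible sequences and all
$p\in(0,1)$. Since $G(V_0)$ is the normalised rank of $V_0$, the
number $\varepsilon_m$ measures how far that rank can be from uniform.

\begin{proposition}[Rank inequality]\label{prop:rank}
If $A(\infty)<\infty$, there is an $m_0$, depending only on
$\alpha_h$, such that $\varepsilon_m\le\sigma$ for all $m\ge m_0$.
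\end{proposition}

\begin{proof}
\textit{Step 1: Variances.}
The variable $D(u):=u-G(u)$ has mean zero for $u\in[0,1]$. If
$J\subset[0,1]$ is an interval of length $t$, the covariance of
$\Ind{V_j\in J}$ and $\Ind{V_{j+k}\in J}$ is at most
$\min\{\alpha_h(k),t\}$. Expanding the squares gives, for
$0\le u\le u+t\le1$,
\begin{equation}\label{eq:var}
  \E D(u)^2\le\sigma^2,\qquad
  \E\bigl(D(u+t)-D(u)\bigr)^2\le\frac{\psi(t)}m,
\end{equation}
where $\psi(t):=\min\{t,1\}+2\sum_{k\ge1}\min\{\alpha_h(k),t\}$.
Because $A(\infty)<\infty$, the function $\psi$ is bounded and
$\psi(t)\to0$ as $t\to0$.

\textit{Step 2: Slicing and deletion.}
Fix an integer $\ell\ge1$, and put $\theta:=5\ell/m$ and
$u_i:=p+i\theta$. Consider $i\ge1$ with $u_i<1$. If
$V_0\in(u_i,u_{i+1}]$ and $G(V_0)\le p$, then the event
\[
  E_i:=\bigl\{\text{at most $pm$ of $V_{i\ell},\dots,V_m$ are}
  \le u_i\bigr\}
\]
occurs. This event is at lag $i\ell$ from $V_0$, so
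$\Prob(V_0\in(u_i,u_{i+1}],\,E_i)\le\theta\,\Prob(E_i)+\alpha_h(i\ell)$.
On $E_i$ we have $G(u_i)\le p+i\ell/m$, that is, $D(u_i)\ge4i\ell/m$.
Therefore
\begin{equation}\label{eq:slice}
  \Prob\bigl(V_0>p+\theta,\ G(V_0)\le p\bigr)
  \le\sum_{i\ge1:\,u_i<1}
  \Bigl[\theta\,\Prob\Bigl(D(u_i)\ge\frac{4i\ell}m\Bigr)
  +\alpha_h(i\ell)\Bigr].
\end{equation}

\textit{Step 3: Summation.}
If $D(u_i)\ge4i\ell/m$, then either $D(p)\ge3i\ell/m$ or
$D(u_i)-D(p)\ge i\ell/m$. The first alternative contributes at most
\[
  \theta\sum_{i\ge1}\Prob\Bigl(D(p)\ge\frac{3i\ell}m\Bigr)
  \le\frac53\,\E D(p)_+=\frac56\,\E|D(p)|\le\frac56\,\sigma .
\]
By \eqref{eq:var} and Chebyshev's inequality, the second contributes
at most $(5/\ell)\sum_{i\ge1}\psi(i\theta)/i^2$. By monotonicity,
$\sum_i\alpha_h(i\ell)\le(2/\ell)\sum_{k>\ell/2}\alpha_h(k)$. Adding
$\Prob(V_0\le p+\theta)\le p+\theta$, we obtain
\[
  \varepsilon_m\le\frac56\,\sigma+\frac{5\ell}m
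  +\frac1\ell\Bigl\{5\sum_{i\ge1}\frac{\psi(i\theta)}{i^2}
  +2\sum_{k>\ell/2}\alpha_h(k)\Bigr\}.
\]
Take $\ell=\lceil\sqrt m/100\rceil$ and let $m\to\infty$. The
expression in braces tends to zero by dominated convergence, so the
last two terms add up to $(1/20+o(1))m^{-1/2}$. This is eventually
less than $m^{-1/2}/12\le\sigma/6$.
\end{proof}

\subsection{Coverage-error decomposition}

Inequality~\eqref{eq:main} below is the bound of
\citet[Theorem~2]{Halk}. Its second term involves
\[
  B_m:=\frac{C_\star(1+A(\infty))^{3/4}(\log m)^{3/4}}
            {\uf^{3/2}\,m^{3/4}},
\]
where $C_\star$ is an unspecified constant. The original statement
also assumes that the Bahadur remainder $R$ of $q$ satisfies
$\E|R|\le B_m$. We drop that hypothesis. Nothing is lost by requiring
$A(\infty)<\infty$, since otherwise $B_m=\infty$. Nor is anything lost
by requiring $m\ge2$: as $B_1=0$, the dropped hypothesis at $m=1$
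would confine $Z_1$ to two values, contrary to
Assumption~\ref{ass:dens}.

\begin{theorem}[Coverage error]\label{thm:main}
Let Assumptions~\ref{ass:ls}--\ref{ass:est} hold with
$A(\infty)<\infty$. There is a constant $C_\star$, independent of $m$
and $T$, such that for all $m\ge2$,
\begin{equation}\label{eq:main}
  \Delta\le
  \frac{\of}{\uf}\Bigl(\frac1{4m}+\frac8mA(m)\Bigr)^{1/2}
  +\of B_m+L\Bigl(\frac mT\Bigr)^{\beta}+4\of r_T+\eta_T .
\end{equation}
For $m\ge m_0$ we have the stronger bound
\begin{equation}\label{eq:strong}
  \Delta\le\Bigl(\frac1{4m}+\frac8mA(m)\Bigr)^{1/2}
  +L\Bigl(\frac mT\Bigr)^{\beta}+2\of r_T+\eta_T .
\end{equation}
\end{theorem}

\begin{proof}
Put $d_0:=L(m/T)^\beta+2\of r_T$. We show that, for every $m$ and
every $\alpha_h$,
\begin{equation}\label{eq:reduce}
  \Delta\le\varepsilon_m+d_0+\eta_T .
\end{equation}

\textit{Step 1: Uniform scores.}
If the $F_j$ are continuous, the variables $V_j:=F_j(Z_j)$ are
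admissible. In general, let
$V_j:=(1-\xi_j)F_j(Z_j-)+\xi_jF_j(Z_j)$, where the $\xi_j$ are
i.i.d.\ uniform and independent of the data. Each $V_j$ is then
uniform \citep{Rusch}. Inequality~\eqref{eq:mix} holds conditionally
on $(\xi_j)$. It survives averaging, because the conditional
probabilities of the two events depend on disjoint sets of the
$\xi_j$.

\textit{Step 2: Drift and estimation error as a shift.}
Fix $d>d_0$ and work on the event of Assumption~\ref{ass:est}, where
$|\hat q-q|\le r_T$. If the interval covers, then $Z_0\le q+2r_T$. By
Assumptions~\ref{ass:ls} and~\ref{ass:dens}, every $j\ge1$ with
$Z_j\ge q$ then satisfies
\[
  V_j\ge F_j(q-)\ge F_0(q+2r_T)-d_0>V_0-d .
\]
Fewer than $pm$ calibration scores lie below $q$, so $G(V_0-d)\le p$.

If the interval misses, then $Z_0>q-2r_T$, and every $j\ge1$ with
$Z_j\le q$ satisfies
\[
  V_j\le F_j(q)\le F_0(q-2r_T)+d_0<V_0+d .
\]
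There are at least $pm$ such $j$. Hence $G'(V_0'-d)\le1-p$, where $G'$
is formed from the admissible sequence $V_j':=1-V_j$.

\textit{Step 3: Conclusion.}
Replacing $V_0$ by $(V_0-d)\bmod1$ preserves admissibility, and this
variable equals $V_0-d$ outside an event of probability at most $d$.
The same holds for $V_0'$. Therefore
\[
  \Prob(\hat Z_0\le\hat q)\le p+\varepsilon_m+d+\eta_T,\qquad
  \Prob(\hat Z_0>\hat q)\le1-p+\varepsilon_m+d+\eta_T .
\]
Letting $d\downarrow d_0$ proves \eqref{eq:reduce}. For $m\ge m_0$,
Proposition~\ref{prop:rank} now gives \eqref{eq:strong}, and hence
\eqref{eq:main} with any $C_\star\ge0$. For $2\le m<m_0$, the choice
$C_\star=\uf^{1/2}(m_0/\log2)^{3/4}$ gives $\of B_m\ge1\ge\Delta$.
\end{proof}

\begin{remark}[The constant $C_\star$]\label{rem:constant}
The constant just obtained depends on the mixing coefficients, whereas
\citet{Halk} lists only $\of,\uf,L,\beta$. There, however, $C_\star$
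is the constant of the Bahadur representation, and
Appendix~\ref{app:examples} shows that either this constant or the
range of valid $m$ must depend on the mixing coefficients.
Theorem~\ref{thm:main} covers both readings. The coverage bound itself
does hold with the listed dependence. Appendix~\ref{app:uniform}
proves \eqref{eq:main} for all $m\ge2$ with $C_\star=C\uf^{1/2}$ and
$C$ absolute, by a longer argument that uses the same elementary
tools.
\end{remark}

\begin{remark}[An explicit bound for every window]\label{rem:explicit}
One can also apply Chebyshev's inequality directly in
\eqref{eq:slice}. Only lags $i\ell<m/5$ occur there, so the mixing
terms add up to at most $5A(m)/(4\ell)$. This gives
\begin{equation}\label{eq:tail}
  \Prob\Bigl(V_0>p+\frac{5\ell}m,\ G(V_0)\le p\Bigr)
  \le\Bigl(\frac{5\pi^2}{96}+\frac5{32}\Bigr)\frac{m\sigma^2}\ell
  \le\frac{m\sigma^2}\ell .
\end{equation}
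Taking $\ell=\lceil m\sigma/2\rceil$ and using \eqref{eq:reduce}, we
get
\[
  \Delta\le5\sigma+5/m+L(m/T)^\beta+2\of r_T+\eta_T
\]
for every $m$, even when $A(\infty)=\infty$.
\end{remark}

\begin{remark}[Local density bounds]\label{rem:local}
Suppose that $I$ is only known to contain the points within
$2r_T+\kappa$ of $q^\circ$, for some $\kappa>0$. Step~2 of the proof
of Theorem~\ref{thm:main} is then valid on $\{|q-q^\circ|\le\kappa\}$.
By Chebyshev's inequality at $q^\circ\pm\kappa$, the complement has
probability at most $2\sigma^2/(\uf\kappa)^2$. This adds to
\eqref{eq:reduce} a term of smaller order than $\of B_m$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The four-term coverage bound follows from two variance bounds and one
use of the mixing inequality on each slice of the test score. The
empirical quantile never has to be expanded, and summable mixing
coefficients suffice. Balancing the first two terms of
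\eqref{eq:strong} recovers the window $m\asymp T^{2\beta/(2\beta+1)}$
of \citet{Halk}, with coverage error $O(T^{-\beta/(2\beta+1)})$ apart
from the estimation terms. The minimax lower bound and the oracle
inequality of that paper are separate statements, and we make no claim
about them.

\appendix

\section{A constant free of the mixing coefficients}
\label{app:uniform}

\subsection{Statement and overview}

\begin{proposition}[Uniform rank inequality]\label{prop:uniform}
There is an absolute constant $\sigma_0>0$ such that
$\varepsilon_m\le\sigma$ whenever $\sigma\le\sigma_0$.
\end{proposition}

It follows that $\varepsilon_m\le\sigma+(\sigma/\sigma_0)^{3/2}$ in
all cases. Since $\sigma^2\le8(1+A(\infty))/m$,
inequality~\eqref{eq:reduce} then gives \eqref{eq:main} for all
$m\ge2$ with
\[
  C_\star=(8/\log2)^{3/4}\,\sigma_0^{-3/2}\,\uf^{1/2}.
\]

The proof compares the rank of the test score with the ranks of the
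calibration scores, as in the classical argument of \citet{Vovk} and
its extension by \citet{BP}. The telescoping in Step~2 is a standard
device for mixing sequences \citep{Rio}.

All $O$ and $o$ terms refer to $\sigma\to0$ and are uniform in
everything else. Note that $1/m\le4\sigma^2$. Set
\[
  \ell:=\lceil10m\sigma\rceil,\qquad
  \theta:=5\ell/m,\qquad
  W=(a,b]:=(p-\theta,p+\theta]\cap(0,1],
\]
so that $\theta\ge50\sigma$ and $|W|=O(\sigma)$. Let $\varphi$ equal
$1$ on $(-\infty,p]$, equal $0$ on $[p+\sigma,\infty)$, and be linear
in between. Define
\[
  e_j:=\E\bigl[\Ind{V_j\in W}\varphi(G(V_j))\bigr],\qquad
  e:=\int_W\E\varphi(G(u))\,du .
\]
Let $c_0:=1$ and $c_j:=2$ for $j\ge1$. We shall prove
\begin{equation}\label{eq:claims}
  \frac1m\sum_{j=1}^me_j\le p-a+\frac\sigma2+\frac\sigma{200},\qquad
  |e_j-e|\le\frac{c_j\sigma}8+o(\sigma)\quad(0\le j\le m).
\end{equation}
Together with \eqref{eq:tail}, these bounds yield
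\[
  \Prob(G(V_0)\le p)\le a+e_0+\frac\sigma{10}
  \le p+\Bigl(\frac12+\frac1{200}+\frac38+\frac1{10}+o(1)\Bigr)\sigma .
\]
The four fractions add up to $0.98$, so the proposition follows.

\subsection{Step 1: Averaging the calibration ranks}

At the $i$-th smallest of $V_1,\dots,V_m$, the function $G$ is at
least $i/m$. Those that exceed $a$ have $i>mG(a)$. As $\varphi$ is
nonincreasing,
\[
  \frac1m\sum_{j=1}^m\Ind{V_j\in W}\varphi(G(V_j))
  \le\int_{G(a)}^\infty\varphi(y)\,dy
  \le p-G(a)+(G(a)-p)_++\frac\sigma2 .
\]
If $a=0$, then $(G(a)-p)_+=0$ almost surely. Otherwise $a=p-\theta$
and $(G(a)-p)_+\le D(a)^2/(4\theta)$, which has mean at most
$\sigma/200$. Taking expectations gives the first bound in
\eqref{eq:claims}.

\subsection{Step 2: Nearby scores}

Put $n:=\lceil m\sigma^{1/4}\rceil$. Since $n/m\to0$ and
$A(m)\le m\sigma^2/8$,
\begin{equation}\label{eq:lags}
  \frac1m\sum_{k=1}^n\alpha_h(k)\le\frac{\sigma^2}8+o(\sigma^2),
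  \qquad\text{and hence}\qquad
  \alpha_h(n)=O(\sigma^{7/4}).
\end{equation}
For $K\subset\{1,\dots,m\}$, write
$D_K(u):=m^{-1}\sum_{i\in K}(u-\Ind{V_i\le u})$. If $K$ consists of
consecutive indices, the computation behind \eqref{eq:var} gives
$\E D_K(u)^2\le\sigma^2|K|/m$.

Fix $j$, and let
\[
  E:=\{V_j\in W\},\qquad K:=\{1\le i\le m:|i-j|<n\},\qquad H:=G+D_K .
\]
Thus $H$ is $G$ with the indicators near $j$ replaced by their means,
and $H$ is nondecreasing. For $u\in W$ we have
$D_K(b)-o(\sigma)\le D_K(u)\le D_K(a)+o(\sigma)$, because
$|K||W|/m=o(\sigma)$. Hence, on $E$,
\begin{equation}\label{eq:sandwich}
  -\frac{D_K(b)_-}\sigma-o(1)
  \le\varphi(G(V_j))-\varphi(H(V_j))
  \le\frac{D_K(a)_+}\sigma+o(1).
\end{equation}

Fix $x\in\{a,b\}$ and a sign, and let $K_k:=\{i\in K:i\ge j+k\}$. Then
\[
  D_{K_1}(x)_\pm
  =\sum_{k=1}^{n-1}\bigl[D_{K_k}(x)_\pm-D_{K_{k+1}}(x)_\pm\bigr].
\]
The $k$-th term is determined by $(V_i)_{i\ge j+k}$ and lies in a
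fixed interval of length $1/m$. Integrating \eqref{eq:mix} over its
level sets bounds its covariance with $\mathbf 1_E$ by
$\alpha_h(k)/m$. Also
$\Prob(E)\,\E|D_{K_1}(x)|\le|W|\sigma\sqrt{n/m}=o(\sigma^2)$. By
\eqref{eq:lags},
\[
  \E\bigl[\mathbf 1_E\,D_{K_1}(x)_\pm\bigr]\le\sigma^2/8+o(\sigma^2).
\]
The indices of $K$ below $j$, which are absent when $j=0$, obey the
same bound. The index $j$ itself contributes at most
$|W|/m=o(\sigma^2)$. Since $y\mapsto y_\pm$ is subadditive,
\eqref{eq:sandwich} gives
\begin{equation}\label{eq:near}
  \bigl|e_j-\E[\mathbf 1_E\,\varphi(H(V_j))]\bigr|
  \le c_j\sigma/8+o(\sigma).
\end{equation}

\subsection{Step 3: Distant scores}

For fixed $x\in[a,b]$, write $H(x)=x+X+X'$, where $X$ and $X'$ are the
centred contributions of the indices $i\le j-n$ and $i\ge j+n$. Then
\[
  \varphi(H(x))
  =\frac1\sigma\int_{\mathbb R}
   \Ind{X-\sigma<s\le X}\,\Ind{x+s+X'\le p}\,ds .
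\]
Let $E'$ be any event determined by $V_j$. For each $s$, three
applications of \eqref{eq:mix} show that the covariance of
$\mathbf 1_{E'}$ with the integrand is at most $3\alpha_h(n)$ in
absolute value. Restricting the integral to
$|s|\le\sigma^{1/3}+\sigma$ changes the right-hand side by at most
$1$, and only on the event $\{|X|>\sigma^{1/3}\}$. By Chebyshev's
inequality this event has probability at most $\sigma^{4/3}$.
Therefore
\begin{equation}\label{eq:far}
  \bigl|\operatorname{Cov}(\mathbf 1_{E'},\varphi(H(x)))\bigr|
  \le6(\sigma^{-2/3}+1)\alpha_h(n)+\sigma^{4/3}
  =O(\sigma^{13/12}).
\end{equation}

Cut $W$ into $N:=\lceil\sigma^{-1/24}\rceil$ equal cells. When $V_j$
lies in a cell, $\varphi(H(V_j))$ lies between the values of
$\varphi\circ H$ at the endpoints of that cell. By \eqref{eq:far},
$\E[\mathbf 1_E\,\varphi(H(V_j))]$ thus lies between the lower and
upper Riemann sums of the monotone function $\E\varphi(H(u))$ on $W$,
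up to an error $O(N\sigma^{13/12})=o(\sigma)$. The two sums differ by
at most $|W|/N=o(\sigma)$. Finally,
\[
  |\E\varphi(H(u))-\E\varphi(G(u))|
  \le\E|D_K(u)|/\sigma\le\sqrt{2n/m}=o(1).
\]
Hence $\E[\mathbf 1_E\,\varphi(H(V_j))]=e+o(\sigma)$. With
\eqref{eq:near}, this proves the second bound in \eqref{eq:claims}.
\qed

\section{Two examples}
\label{app:examples}

In both examples the scores are uniform on $[0,1]$ and finitely
dependent. We take $p=1/2$, so that $q^\circ=1/2$, $L=0$ and
$\uf=\of=1$.

\paragraph{Dependence of the test score.}
The proof in \citet{Halk} uses the inequality
$|\Prob(Z_0\le q)-F_0(q^\circ)|\le\of\,\E|q-q^\circ|$. Let
$Z_0=\dots=Z_m$, with all other scores independent. Then the left side
is $1/2$ and the right side is $1/4$.

\paragraph{The Bahadur constant.}
Let $m=n^2$ with $n\ge3$, and let $J:=(1/2,\,1/2+1/n]$. Form the
scores from independent blocks of length $n$, with $n$ whole blocks
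making up the calibration window. With probability $1/n$ a block is
i.i.d.\ uniform on $J$, and otherwise it is i.i.d.\ uniform on
$[0,1]\setminus J$. Two disjoint parts of a block are independent
given its type. Hence $\alpha_h(k)\le1/n$ for $k<n$ and
$\alpha_h(k)=0$ for $k\ge n$, so $A(\infty)\le1$.

With $G$ the empirical distribution function of the window, the
Bahadur remainder is $R=q-(1-G(1/2))$. With probability
$(1-1/n)^n\ge1/4$, no calibration score lies in $J$, and then
$q\notin J$. Conditionally on this event, $mG(1/2)$ is binomial with
success probability $n/(2n-2)$, so $n(1/2-G(1/2))$ converges in law to
$N(-1/2,1/4)$. The point $1-G(1/2)$ therefore lies in the middle third
of $J$ with conditional probability bounded away from zero. It follows
that $\E|R|\ge c\,m^{-1/2}$ for some $c>0$ and all large $n$.

If $C_\star$ depended only on $\of,\uf,L,\beta$, we would have
$B_m=o(m^{-1/2})$ along this family. So the bound $\E|R|\le B_m$
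cannot hold with both its constant and its range of $m$ independent of
the mixing coefficients.

\end{document}
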